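# The Redundancy of Universal Feedback Communication Over Channels With Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

With feedback, a sender can communicate over a channel that is unknown and changes arbitrarily. Lomnitz and Feder (2013) showed that the capacity of the time-averaged channel can be approached in this setting, with a loss of order $(\ln^2 n/n)^{1/4}$ per symbol after $n$ symbols. The optimal order of the loss was left undetermined. We show that it is $n^{-1/2}$, with no logarithmic factor. More precisely, let $\epsilon$ be the error probability and $\delta$ the probability of missing the target rate. For fixed alphabets with at least three outputs, the optimal loss is of order $\sqrt{\ln(1/(\epsilon\delta))/n}$. Our analysis treats the averaged channel as a visit-weighted abstract model, in the sense of reinforcement learning from abstracted observations, and tracks it with martingales. The guarantee extends to any finite abstraction of the past. A scheme with polynomially many operations attains the same order when $\epsilon\delta\le1/n$.

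## 1 Introduction

A code is usually designed for a known channel or for the worst channel in a known family. Feedback offers a third option, in which the rate follows the channel that actually occurs (Shayevitz and Feder, 2009; Eswaran et al., 2010). Lomnitz and Feder (2013) gave one scheme that, for every sequence of channels $W_1,\dots,W_n$ on fixed alphabets, approaches the capacity of their average $\bar W$.

The shortfall of such a scheme is its *redundancy*. Theirs is $O((\ln^2n/n)^{1/4})$ per symbol. For an idealized prediction problem, in which each channel is revealed after use, they obtained upper and lower bounds with exponent $1/2$. We know of no later work that closes the gap between the two exponents.

We approach this question through an idea from reinforcement learning (RL). Starre et al. (2023) study an agent that pools samples from different hidden states, so that there is no fixed model to estimate. They take as target a random model, in which each hidden state is weighted by how often it was visited. Centering each sample at the law of the hidden state that produced it gives martingale differences. The estimate therefore follows the target, however the policy changes.

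The averaged channel is a model of this kind, and the input distribution is the policy. This suggests revising the input distribution after every symbol. There are two obstacles: a changing policy distorts the weights, and the decoder does not know the inputs on which the revisions depend.

Section 3 removes the first obstacle and Section 4 the second. The resulting scheme has total redundancy of order $\sqrt{n\ln(1/(\epsilon\delta))}$ (Theorem 2). We prove a matching converse (Theorem 3) and give an efficient variant (Theorem 4).

## 2 Background

Information is measured in nats unless stated otherwise. From here on, $O(\cdot)$ hides only absolute constants.

### 2.1 Communication With Feedback

Fix finite alphabets $\mathcal X$ and $\mathcal Y$, each with at least two letters. A *channel* has a hidden ground state $s_t$ in a countable set. Given $s_t$ and the input $x_t$, it draws the output $y_t$ and the next state. We write $W(y|s,x)$ for the law of the output.

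The ground state may contain the time, all past inputs and outputs, and the memory of an adversary. A fixed sequence $W_1,\dots,W_n$ is the special case in which $W$ depends on the state only through the time.

The message $b$ is an infinite bit string. The encoder and decoder share randomness $\xi$, which the channel does not see. The encoder computes $x_t$ from $b$, $\xi$ and $y_1,\dots,y_{t-1}$. After $n$ steps, the decoder computes a finite string $\hat b$ from $\xi$ and the outputs. An *error* occurs if $\hat b$ is not a prefix of $b$. The delivered length is $L=|\hat b|\ln2$.

For a distribution $Q$ on $\mathcal X$ and a nonnegative matrix $G$, define

$$I(Q,G)=\sum_{x,y}Q(x)G(x,y)\ln\frac{G(x,y)}{(QG)(y)},\qquad (QG)(y)=\sum_xQ(x)G(x,y).$$

This is homogeneous of degree one in $G$. For a stochastic matrix it is the mutual information, and $C(W)=\max_QI(Q,W)$ is the capacity.

### 2.2 State Abstraction and Averaged Channels

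An *abstraction* is a known function $\phi$ from histories to a finite set $\bar S$, and $\bar s_t=\phi(x_1,y_1,\dots,x_{t-1},y_{t-1})$. Because $\bar s_t$ can depend on the inputs, the decoder need not know it.

Let $N(\bar s)$ count the visits to $\bar s$. Weighting each ground state by its visits gives the abstract channels and our benchmark:

$$\bar W_{\bar s}(y|x)=\frac1{N(\bar s)}\sum_{t:\,\bar s_t=\bar s}W(y|s_t,x),\qquad C_\phi=\sum_{\bar s:\,N(\bar s)>0}N(\bar s)\,C(\bar W_{\bar s}).$$

Both are random. With one abstract state, $C_\phi=nC(\bar W)$, which is the benchmark of Lomnitz and Feder. Capacity is convex in the channel, so in general $nC(\bar W)\le C_\phi\le n\ln|\mathcal Y|$.

### 2.3 Guarantees for Universal Communication

**Definition 1.** A scheme has *$(\epsilon,\delta)$-redundancy $\Delta$* if, for every message and every channel,

$$\Pr(\text{error})\le\epsilon\qquad\text{and}\qquad\Pr(L<C_\phi-\Delta)\le\delta.$$

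We write $\Delta^*(n,\epsilon,\delta)$ for the infimum over all schemes.

The definition allows the channel to know the message. In this notation, Lomnitz and Feder (2013) bound $\Delta^*$ by a constant times $n^{3/4}\sqrt{\ln n}$, for one abstract state and fixed alphabets, $\epsilon$ and $\delta$.

## 3 Learning an Input Distribution From Abstracted Observations

### 3.1 The General Approach

A *predictor* maps each history to an input distribution $Q_t$ and a score function $\iota_t$ satisfying

$$\sum_xQ_t(x)\,e^{\iota_t(x,y)}=1\quad\text{for every }y.\tag{1}$$

By (1), inputs that were drawn by the predictor but never transmitted are unlikely to collect much score. A high score is thus evidence that an input sequence is the transmitted one. We seek a predictor whose total score $\Sigma=\sum_t\iota_t(x_t,y_t)$ on the transmitted sequence is nearly $C_\phi$.

### 3.2 Why the Previous Strategies Fall Short

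**Counting transitions.** The counts of Starre et al. (2023) track a model with separate weights for each action. Such a model can show capacity that does not exist.

For example, let the channel ignore its input and output $0$ in the first half of the time and $1$ in the second. Let the encoder send $0$ with probability $0.9$ in the first half and $0.1$ in the second. The counts converge to a binary symmetric channel with crossover probability $0.1$, although no information passes.

We therefore divide each sample by the probability of its input. This gives every input the same weights in conditional expectation, at the price of a larger variance.

**Updating between blocks.** Lomnitz and Feder (2013) revise the input distribution after a block has been decoded, when both ends know the inputs. A block ends only when enough information has arrived. The channel thus controls how long a poor distribution stays in use. We update after every symbol, and the decoder runs a separate copy of the predictor for each candidate message.

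### 3.3 Guarantees for the Predictor Using Martingales

For $\epsilon,\delta\in(0,1)$, set

$$d=|\bar S||\mathcal X||\mathcal Y|,\qquad\Lambda=\ln\frac{8d}{\epsilon\delta},\qquad\beta=\sqrt{\Lambda/n},\qquad r=\sqrt{n\Lambda}=\beta n=\Lambda/\beta.$$

We assume $\beta\le1/(4|\mathcal X|)$. Otherwise $C_\phi\le4dr$, and the empty output meets the bounds of Theorems 2 and 4. We also set

$$\kappa(v)=2+\max\{0,\ln(4n/v)\},\qquad\kappa_0=\kappa(1),\qquad M=\sqrt n+4\kappa_0^3n^{1/4}=O(\sqrt n).$$

**Algorithm 1 (predictor).** Initialize counts $G_{\bar s}(x,y)=1$ and bonuses $B_{\bar s}(x)=0$. At step $t$, with $\bar s=\bar s_t$:

1. Among distributions with $\min_xQ(x)\ge2\beta$, let $Q_t$ maximize the strictly concave function
$$F_{\bar s}(Q)=I(Q,G_{\bar s})+\sum_xQ(x)B_{\bar s}(x)+2M\sum_x\sqrt{Q(x)}.\tag{2}$$
2. Set $\iota_t(x,y)=\ln\big(G_{\bar s}(x,y)/(Q_tG_{\bar s})(y)\big)$.
3. Given $(x_t,y_t)$, set $Z_t=1/Q_t(x_t)$ and $\kappa_t=\kappa(G_{\bar s}(x_t,y_t))$.
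4. Add $Z_t$ to $G_{\bar s}(x_t,y_t)$, and add $\beta\kappa_t^3Z_t^2$ to $B_{\bar s}(x_t)$.

The scores satisfy (1), and

$$1\le Z_t\le\frac1{2\beta}\le\sqrt n,\qquad\iota_t(x_t,y_t)\le\ln Z_t.\tag{3}$$

In the next two results, $x_t$ has law $Q_t$ given the past and $s_t$. For a triple $(\bar s,x,y)$, let $G$ be its final count. Let $U$ be the sum of $Z_t^2$ over the steps at which it occurred. Its target is $A=N(\bar s)\bar W_{\bar s}(y|x)$, read as $0$ if $N(\bar s)=0$.

**Lemma 1 (weighted abstract inequality).** *With probability at least $1-\delta/2$, for every triple and every integer $k\ge1$, the deviation $D=G-1-A$ satisfies*

$$kD\le\beta k^3U+r\qquad\text{and}\qquad-kD\le\beta U+k^3r.\tag{4}$$

Mutual information has unbounded slope near zero probabilities, so a single bound on $|D|$ would cost a factor $\ln n$. The index $k$ lets us match the inequality to the slope at each entry. The bonus pays for the terms involving $U$.

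**Theorem 1.** *On the event of Lemma 1, $\sum_tZ_t\le4dn$ and $\Sigma\ge C_\phi-O(dr)$.*

Both proofs are in Appendix B. They use no independence, stationarity or mixing assumption on the channel.

## 4 From Scores to Bits: The Optimal Redundancy

We use a random tree code in which every candidate message advances at the pace of its own score.

**Algorithm 2 (code).** Let $K=\lceil r\rceil$. The shared randomness consists of block sizes $K_1,K_2,\dots$, uniform on $\{K+1,\dots,2K\}$, and a uniform number $\xi_{v,t}\in[0,1]$ for each bit string $v$ and time $t$. All are independent. A *node* of depth $j$ is a string of $K_1+\dots+K_j$ bits. The outputs determine a run for each node:

1. The root completes at time $0$.
2. When its parent completes, a node $v$ of depth $j$ inherits the parent's input history.
3. At each later step, $v$ applies Algorithm 1 to its own input history and the actual outputs. It draws its next input using $\xi_{v,t}$.
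4. The node completes when the score collected since its parent completed first reaches $K_j\ln2+\Lambda$.

The encoder transmits the inputs of the nodes that are prefixes of $b$. The decoder returns a deepest node that has completed by time $n$.

Score collected beyond a threshold is wasted. The random block sizes prevent the channel from steering large scores onto the thresholds.

**Theorem 2.** *For all $n$, $\epsilon$, $\delta$ and $\phi$,*

$$\Delta^*(n,\epsilon,\delta)=O\left(d\sqrt{n\ln\frac{d}{\epsilon\delta}}\right).$$

The proof is in Appendix C. The next result shows that the dependence on $n$, $\epsilon$ and $\delta$ is optimal.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. If $\epsilon,\delta\le1/20$ and $\ln(1/(\epsilon\delta))\le c_2n$, then*

$$\Delta^*(n,\epsilon,\delta)\ge c_1\sqrt{n\ln(1/\delta)}.$$

*If also $|\mathcal Y|\ge3$, then*

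$$\Delta^*(n,\epsilon,\delta)\ge c_1\sqrt{n\ln(1/(\epsilon\delta))}.$$

*Both bounds hold even for the benchmark $nC(\bar W)$, uniformly random messages, and channel sequences fixed in advance.*

The proof is in Appendix D. For fixed $\epsilon,\delta\le1/20$ and any fixed alphabets, the optimal redundancy per symbol is therefore of order exactly $n^{-1/2}$.

The dependence on $\epsilon$ is a cost of universality. On a known memoryless channel, a final confirmation phase whose length is proportional to $\ln(1/\epsilon)$ protects the whole message (Yamamoto and Itoh, 1979). Our channel may forge a stretch of outputs at any time and then fall silent, so checks are needed throughout.

The decoder of Algorithm 2 examines exponentially many nodes. This can be avoided.

**Theorem 4.** *There is a scheme with $(\epsilon,\delta)$-redundancy $O\big(d\sqrt{n\ln(dn/(\epsilon\delta))}\big)$ whose encoder and decoder use $\mathrm{poly}(n,d)$ operations on real numbers, evaluations of $\phi$, and maximizations of (2).*

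The proof is in Appendix E. When $\epsilon\delta\le1/n$, this bound has the same order as Theorem 2.

## 5 Related Work

**Universal Communication.** Shayevitz and Feder (2009) attain the empirical capacity for modulo-additive models, where the uniform input is optimal. Eswaran et al. (2010) and Lomnitz and Feder (2011) treat general channels with a fixed input distribution.

The closest work is Lomnitz and Feder (2013). It already uses inverse-probability weighting, the extension of $I$ to unnormalized matrices, and a martingale bound for the estimate. It also covers channels that react to the past. We add updates after every symbol, the variance-dependent analysis that supports them, abstractions that the decoder cannot observe, and the converse in $\epsilon$.

**Known Channel Families.** Classical results on arbitrarily varying channels concern the worst member of a known family (Blackwell et al., 1960; Ahlswede, 1973). Threshold decoding with feedback for a fixed channel is studied by Tchamkerten and Telatar (2006) and Polyanskiy et al. (2011). For constant $\delta$, the first bound of Theorem 3 is the familiar dispersion effect.

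**Learning With Hidden States.** The visit-weighted target and the centering in Lemma 1 follow Starre et al. (2023), who do not consider communication. Appel and Kosoy (2025) and Liu et al. (2026) prove square-root regret against hidden adversaries. Their learners know their own actions, whereas our decoder must infer them.

**Tools.** The square-root regularizer is due to Audibert and Bubeck (2009). Compensating for variance by a bonus goes back to Auer et al. (2002). Lemma 1 uses a standard self-normalized supermartingale (see Bercu and Touati, 2008). Keeping one estimator per candidate is known as per-survivor processing (Raheli et al., 1995). Theorem 4 builds on the interval schemes of Horstein (1963) and Shayevitz and Feder (2009), on rounding in the style of Beck and Fiala (1981), and on selecting from a list with a shared hash (Langberg, 2004).

## 6 Discussion and Future Work

Our bounds match in $n$, $\epsilon$ and $\delta$ for a fixed $d$. The constants are large, and we do not claim that the linear dependence on $d$ is optimal. For binary outputs, we have not shown that the dependence on $\epsilon$ is necessary.

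Both schemes feed back every output. The scheme of Lomnitz and Feder needs much less feedback, and the optimal redundancy under such a restriction remains open. Theorem 4 counts exact operations on real numbers, and we have not analyzed finite precision.

## 7 Conclusion

We viewed the time-averaged channel as a visit-weighted abstract model. Martingale inequalities let the encoder track this model while changing its input distribution at every step. This reduces the redundancy of universal feedback communication to $n^{-1/2}$ per symbol, and no scheme achieves a smaller order.

## A Well-Known Results

**Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $a>0$ with probability at most $1/a$.

**Slud's inequality** (Slud, 1977). Let $\Phi$ be the standard normal distribution function. For $p\le1/4$ and an integer $w$ with $np\le w\le n$,

$$\Pr(\mathrm{Bin}(n,p)\ge w)\ge1-\Phi\left(\frac{w-np}{\sqrt{np(1-p)}}\right).$$

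**The compensation identity.** For a nonnegative vector $g$ and a positive vector $m$, let

$$\mathrm{KL}(g\|m)=\sum_y\Big(g(y)\ln\frac{g(y)}{m(y)}-g(y)+m(y)\Big)\ge0.$$

Expanding both sides shows that

$$\sum_xQ(x)\,\mathrm{KL}(G(x,\cdot)\|m)=I(Q,G)+\mathrm{KL}(QG\|m).\tag{5}$$

Taking the infimum over $m$ shows that $I(Q,G)$ is nonnegative and concave in $Q$.

## B Proofs for the Predictor

### B.1 Proof of Lemma 1

Fix a triple and let $\zeta_t=Z_t\mathbf 1\{(\bar s_t,x_t,y_t)=(\bar s,x,y)\}$. Let $\mathcal F_t$ contain the past and the ground state $s_t$. Then

$$\mathbb E[\zeta_t\mid\mathcal F_t]=\mathbf 1\{\bar s_t=\bar s\}\,W(y|s_t,x)=:a_t,\qquad\sum_ta_t=A.$$

Hence $D=\sum_t(\zeta_t-a_t)$ is a sum of martingale differences, and $U=\sum_t\zeta_t^2$.

Let $\lambda\ge-\beta$. By (3), $\lambda\zeta_t\ge-1/2$. Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$,

$$\mathbb E\big[e^{\lambda\zeta_t-\lambda^2\zeta_t^2}\mid\mathcal F_t\big]\le1+\lambda a_t\le e^{\lambda a_t}.$$

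Thus $\mathbb E\,e^{\lambda D-\lambda^2U}\le1$. By Markov's inequality, $\lambda D\le\lambda^2U+k\Lambda$ except with probability $e^{-k\Lambda}$.

The choices $\lambda=\beta k^2$ and $\lambda=-\beta/k$ give the two parts of (4). The total failure probability is at most $2d\sum_{k\ge1}e^{-k\Lambda}\le4de^{-\Lambda}\le\delta/2$. ∎

### B.2 Proof of Theorem 1

**Step 1: the counts are bounded.** By (3), $\beta U\le(G-1)/2$. The first part of (4) with $k=1$ gives $G\le1+2A+2r\le4n$. Summing over triples gives $\sum_tZ_t\le4dn$.

**Step 2: one update.** Let $\Psi_{\bar s}$ be the maximum of (2) over the permitted distributions. At step $t$, only $\Psi_{\bar s_t}$ changes. We drop the indices $\bar s_t$ and $t$. Using the values before the update, write

$$m=QG,\qquad a=G(x_t,y_t),\qquad\iota=\ln\frac a{m(y_t)},\qquad u(x)=\mathrm{KL}(G(x,\cdot)\|m)+B(x).$$

By (5), for every $Q'$,

$$F(Q')=\sum_xQ'(x)u(x)+2M\sum_x\sqrt{Q'(x)}-\mathrm{KL}(Q'G\|m).$$

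The last term and its gradient vanish at $Q'=Q$. Optimality of $Q$ therefore gives, for every permitted $Q'$,

$$\sum_x\big(Q'(x)-Q(x)\big)\Big(u(x)+\frac M{\sqrt{Q(x)}}\Big)\le0.$$

Combining this with $2\sqrt p-2\sqrt q-(p-q)/\sqrt q=-(\sqrt p-\sqrt q)^2/\sqrt q$ yields

$$\sum_xQ'(x)u(x)+2M\sum_x\sqrt{Q'(x)}\le\Psi-M\sqrt Z\,\alpha^2,\qquad\alpha=\sqrt{Q'(x_t)}-Z^{-1/2}.\tag{6}$$

Keep $m$ fixed. The update changes only $u(x_t)$, which it changes by $Zg$, where

$$g=\frac1Z\int_a^{a+Z}\ln\frac v{m(y_t)}\,dv+\beta\kappa^3Z.$$

In particular,

$$\iota\le g\le\iota+\ln(1+Z/a)+\beta\kappa^3Z.\tag{7}$$

Step 1 gives $\iota\ge-\kappa$. With (3), $a\ge1$ and $\kappa\ge2$, we obtain

$$|g|\le\kappa^3+2\ln Z\le\min\{2\kappa^3Z^{1/4},\ 2\kappa_0^3\}.$$

The second bound and the choice of $M$ imply $Zg\le M\sqrt Z/2$.

Now apply (5) to the updated counts with the old $m$, and drop the nonnegative divergence on its right side. By (6), the updated objective satisfies

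$$\begin{aligned}F^{\rm new}(Q')-\Psi&\le(Z^{-1/2}+\alpha)^2Zg-M\sqrt Z\,\alpha^2\\&\le g+2\alpha\sqrt Z\,g-\tfrac12M\sqrt Z\,\alpha^2\\&\le g+2g^2\sqrt Z/M.\end{aligned}$$

The last term is at most $8\kappa^6Z/M\le8\beta\kappa^6Z$. Together with (7), this gives

$$\Psi^{\rm new}-\Psi\le\iota+\ln\frac{a+Z}a+9\beta\kappa^6Z.\tag{8}$$

**Step 3: summing the updates.** The logarithms in (8) telescope to at most $\ln(4n)$ per triple.

For one triple, $\sum_t\kappa_t^6Z_t$ is a left Riemann sum of the nonincreasing function $\kappa^6$ on a subinterval of $[1,4n]$. Its mesh is at most $\sqrt n$, so the sum is at most

$$\int_0^{4n}\kappa(v)^6\,dv+\sqrt n\,\kappa_0^6=O(n).$$

Initially $\Psi_{\bar s}\le2M\sqrt{|\mathcal X|}$. The final values therefore satisfy

$$\sum_{\bar s}\Psi_{\bar s}\le\Sigma+O(dr).\tag{9}$$

**Step 4: comparison with the abstract channel.** Fix $\bar s$. Let $G$ and $A$ now denote its matrices of final counts and targets. Let $Q^*$ maximize $I(\cdot,A)$, and define the permitted distribution

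$$P(x)=(1-2\beta|\mathcal X|)Q^*(x)+2\beta.$$

Concavity and nonnegativity give $I(P,A)\ge(1-2\beta|\mathcal X|)I(Q^*,A)$. The values $I(Q^*,A)$ sum to $C_\phi$ over the abstract states. Hence the values $I(P,A)$ sum to at least $C_\phi-2dr$.

Change the entries from $A$ to $G$ one at a time. All entries stay in $[0,4n]$. The derivative of $I(P,\cdot)$ in entry $(x,y)$, at value $v$, is $P(x)\ln(v/m')$, where $m'$ is the $P$-average of column $y$. Since $P(x)v\le m'\le4n$, the derivative lies between $-P(x)\ln(4n/v)$ and $P(x)\ln(1/P(x))$.

Consider one entry, and let $B(x,y)$ be the part of $B(x)$ added at its occurrences.

*Case $G>A$.* Take $k=\lfloor\kappa(G)\rfloor\ge1+\ln(4n/G)$. The mean of $\ln(4n/v)$ over $[A,G]$ is at most its mean over $[0,G]$, which is $1+\ln(4n/G)$. By (4), the decrease in $I$ is at most

$$P(x)\,k\,(G-A)\le P(x)(\beta k^3U+r+k)\le P(x)B(x,y)+r+\kappa_0.$$

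The last step uses $k\le\kappa_t$ at every occurrence of the triple.

*Case $G\le A$.* Take $k=\lceil\ln(1/P(x))\rceil\ge1$. Then $P(x)k^3\le e^{1-k}k^3\le4$. By (4), the decrease is at most

$$P(x)\,k\,(A-G)\le P(x)(\beta U+k^3r)\le P(x)B(x,y)+4r.$$

Adding over the entries gives

$$\Psi_{\bar s}\ge I(P,G)+\sum_xP(x)B(x)\ge I(P,A)-|\mathcal X||\mathcal Y|(4r+\kappa_0).$$

Summing over $\bar s$ and applying (9) proves the theorem. ∎

## C Proof of Theorem 2

Call a node *true* if it is a prefix of $b$, and *false* otherwise. Let $J$ be the depth of the deepest completed true node.

The encoder uses a fresh uniform number at every step. Whatever the block sizes are, the trajectory $(s_t,x_t,y_t)_{t\le n}$ thus has the law of Algorithm 1 interacting with the channel. So Theorem 1 applies, and the trajectory is independent of the block sizes.

**Error probability.** Condition on the block sizes, the trajectory, and the uniform numbers of the true nodes. This fixes $J$ and the outputs. The uniform numbers of the false nodes remain independent and uniform.

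Take a false node of depth $j$, and condition also on the runs of its ancestors. By (1), the exponential of its block score is a martingale that starts at $1$. By Ville's inequality, the node completes with probability at most $2^{-K_j}e^{-\Lambda}$.

Its parent has $2^{K_j}$ children. Consequently, among the nodes that lie $g\ge1$ levels below a given last true ancestor, the expected number that complete is at most $e^{-g\Lambda}$.

An error requires a completed false node of depth at least $J$. In that case, either a false node of depth exactly $J$ completes, or a false child of the true node of depth $J$ completes. Therefore

$$\Pr(\text{error})\le\sum_{g\ge1}e^{-g\Lambda}+e^{-\Lambda}\le3e^{-\Lambda}\le\epsilon.$$

**Wasted score.** Now condition only on the trajectory. Let $\tau_j$ be the completion time of the true node of depth $j$, with $\tau_j=\infty$ for $j>J$. Let $o_j$ be the amount by which its block score exceeds its threshold, with $o_j=0$ for $j>J$.

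Let $T_j$ contain the times in $(\tau_{j-1},n]$ up to and including the first at which the score since $\tau_{j-1}$ reaches $2K\ln2+\Lambda$. If there is no such time, it contains them all. This set is determined by $K_1,\dots,K_{j-1}$. Two completed blocks exceed that level, so $T_j\subseteq(\tau_{j-1},\tau_{j+1}]$. Each time therefore lies in at most two of the sets.

If $\tau_j=t$, then $t\in T_j$ and the threshold lies within the jump of the score at time $t$. By (3), at most $1+\log_2Z_t\le2\sqrt{Z_t}$ values of $K_j$ allow this. For each of them, $e^{o_j/2}\le\sqrt{Z_t}$. Hence

$$\mathbb E\big[e^{o_j/2}\mid K_1,\dots,K_{j-1}\big]\le1+\frac2K\sum_{t\in T_j}Z_t\le\exp\Big(\frac2K\sum_{t\in T_j}Z_t\Big).$$

Apply Ville's inequality to the resulting supermartingale. Except with probability $e^{-\Lambda}\le\delta/2$,

$$\sum_jo_j\le\frac8K\sum_tZ_t+2\Lambda.\tag{10}$$

**Delivered length.** The returned node has depth at least $J$, even if it is false. The unfinished true block has score below $2K\ln2+\Lambda$. Thus

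$$L\ge\sum_{j\le J}K_j\ln2\ge\Sigma-(J+1)\Lambda-\sum_jo_j-2K\ln2.$$

With probability at least $1-\delta$, both (10) and the conclusions of Theorem 1 hold. Then $JK\ln2\le\sum_t\ln Z_t\le4dn$, so $J\Lambda=O(dr)$. Since $1\le\Lambda\le r$, the other subtracted terms are also $O(dr)$. It follows that $L\ge C_\phi-O(dr)$. ∎

## D Proof of Theorem 3

In this appendix, $\Delta$ is measured in bits and $b$ is uniformly random. Inputs other than $0$ and $1$ act as $0$.

### D.1 The Dependence on $\delta$

Use the binary symmetric channel with crossover probability $1/4$. Its capacity is $1-h$, where $h$ is the binary entropy of $1/4$. Let $k=\lceil n(1-h)-\Delta\rceil$.

Define $z$ by $1-\Phi(z)=2\delta$, so that $z$ is of order $\sqrt{\ln(1/\delta)}$. Let $w=\lfloor n/4+z\sqrt{3n}/4\rfloor$. For small $c_2$, we have $n/4\le w\le n$. By Slud's inequality, the event $E$ that at least $w$ symbols are flipped has probability at least $2\delta$.

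The length guarantee gives $\Pr(|\hat b|<k\mid E)\le1/2$. Every fixed pattern of flips is itself a channel sequence, so $\Pr(\text{error}\mid E)\le\epsilon\le1/4$. Hence

$$\Pr(E,\ |\hat b|\ge k,\ \text{no error})\ge\delta/2.$$

Given $b$ and $\xi$, an output word determines its pattern of flips. Each pattern in $E$ has probability at most $2^{-nh}3^{-(w-n/4)}$. For fixed $\xi$ and a fixed output word, a decoded string of at least $k$ bits is a prefix of at most a fraction $2^{-k}$ of the messages. Summing over the $2^n$ words gives

$$\delta/2\le2^{n-nh-k}\,3^{-(w-n/4)}\le2^\Delta\,3^{-(w-n/4)}.$$

So $\Delta\ge(w-n/4)\log_23-\log_2(2/\delta)$. For small $c_2$, this proves the first bound.

### D.2 The Dependence on $\epsilon$

Let $\ell=\log_2(1/\epsilon)$. It suffices to bound $\Delta$ below by a constant times $\sqrt{n\ell}$. By the first bound, we may assume that $\ell\ge25$ and, after rounding up, that $\Delta$ is a positive integer.

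Set $k=\Delta+\lceil\ell\rceil$. If $k>n$, the claim is immediate for small $c_2$. Otherwise let $J=\lfloor n/k\rfloor\ge n/(2k)$ and $t_j=jk$.

Use a third output letter as an erasure. Let $P$ be the law under the noiseless binary channel. Let $D_j$ be the event that the decoder returns at least $t_j-\Delta$ bits when given the first $t_j$ outputs followed by erasures.

The channel that is noiseless until $t_j$ and then erases has $nC(\bar W)=t_j$ bits. By causality, $P(D_j)\ge0.95$. With probability at least $0.9$, the event $D_j$ holds and the returned string is also correct.

**Each window must contain a check.** Let $P_j$ be the law under the channel that is noiseless until $t_{j-1}$, outputs independent fair bits until $t_j$, and then erases.

Given $\xi$ and the fair bits, the decoder has only $2^{t_{j-1}}$ possible inputs. It therefore returns at least $t_j-\Delta$ bits without error with probability at most $2^{t_{j-1}-t_j+\Delta}\le\epsilon$. Adding the error probability gives $P_j(D_j)\le2\epsilon$.

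Define

$$\lambda_j=k+\log_2P\big(y_{t_{j-1}+1},\dots,y_{t_j}\mid y_1,\dots,y_{t_{j-1}},\xi\big).$$

The likelihood ratio of $P$ to $P_j$ on $(\xi,y_1,\dots,y_{t_j})$ is $2^{\lambda_j}$. Hence

$$P(D_j,\ \lambda_j\le\ell-5)\le2^{\ell-5}\cdot2\epsilon=1/16,$$

and so $P(\lambda_j>\ell-5)\ge0.88$. Likewise $P(\lambda_j\le-u)\le2^{-u}$ for $u\ge0$. The negative part of $\lambda_j$ thus has mean at most $1/\ln2<1.5$.

**The checks consume rate.** Let $t=t_J$. Then

$$\sum_j\lambda_j=t+\log_2P(y_1,\dots,y_t\mid\xi).$$

Given $\xi$, at most $2^{t-\Delta-4}$ words make this sum exceed $\Delta+4$. The probability that a given word occurs and is decoded into at least $t-\Delta$ bits without error is at most $2^{-(t-\Delta)}$. The event $E=\{\sum_j\lambda_j\le\Delta+4\}$ therefore has $P(E)\ge0.9-1/16\ge0.83$.

It follows that $P(E,\ \lambda_j>\ell-5)\ge0.7$ for every $j$. Consequently,

$$\Delta+4\ge\sum_j\mathbb E_P[\mathbf 1_E\lambda_j]\ge J\big(0.7(\ell-5)-1.5\big)\ge\frac{J\ell}2\ge\frac{n\ell}{4k}.$$

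Since $k\ge\Delta+4$, we get $k\ge\sqrt{n\ell}/2$. Thus $\Delta\ge\sqrt{n\ell}/2-\ell-1$, which proves the claim for small $c_2$. ∎

## E Proof of Theorem 4

Set

$$\ell=\Big\lceil\log_2\frac{10|\mathcal Y|n^2}{\epsilon\delta}\Big\rceil,\qquad K=\lceil\sqrt{n\ell}\rceil,\qquad H=K+\ell.$$

The message is sent in blocks of $K$ bits. All random choices below use fresh shared randomness.

**Starting a block.** Identify $\mathbb F_2^H$ with the multiples of $2^{-H}$ in $[0,1)$. Draw a uniform invertible affine map $\pi$ of $\mathbb F_2^H$. A grid point is *valid* if its preimage ends in $\ell$ zeros. The encoder represents its block $v$ by $\theta=\pi(v0^\ell)$. Given $\theta$, each other grid point is valid with probability at most $2^{-\ell}$.

Both ends maintain a partition of $[0,1)$ into *pieces*. Each piece is a union of half-open intervals, called *fragments*. Piece $i$ has length $l_i$, an input history, and a score $\sigma_i$ for the current block. A block starts with one piece, which has score $0$ and carries the history decoded so far. We maintain

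$$\sum_il_ie^{\sigma_i}=1.\tag{11}$$

**One step.** Apply Algorithm 1 to the history of each piece, obtaining $Q^i$ and $\iota^i$. Consider the polytope of arrays $f\ge0$ with

$$\sum_xf_i(x)=1\ \text{ for all }i,\qquad\sum_{i,x}l_ie^{\sigma_i}f_i(x)e^{\iota^i(x,y)}=1\ \text{ for all }y.$$

By (1) and (11), it contains the array $(Q^i)_i$. Starting there, we draw a random vertex with this mean. While the constraint columns on the support are linearly dependent, move along a null direction to one of the two boundary points, with probabilities that preserve the mean. Each move shrinks the support.

At a vertex, the number of positive entries exceeds the number of pieces by at most $|\mathcal Y|$. A piece with one positive entry $f_i(x)$ receives the label $x$. For any other piece, join its fragments into a circle. Starting at a uniform point, cut the circle into arcs of relative lengths $f_i(x)$, labeled by $x$. This takes at most $2|\mathcal Y|$ cuts in total.

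The labeled parts become the new pieces, and the encoder sends the label of $\theta$. Once $y_t$ is known, each piece extends its history and score. The constraints preserve (11) for every $y_t$.

Every point of piece $i$ receives label $x$ with probability $Q^i(x)$. As long as no error has occurred, the transmitted input therefore has law $Q_t$. After an error, which the encoder detects through feedback, it simply continues to sample from $Q_t$. So Theorem 1 applies.

**Ending a block.** The block ends when a fragment of length at most $2^{-H}$ contains a valid point. The decoder takes the smallest such point, appends the corresponding $K$ bits, and adopts the history of the piece containing it. If the point is $\theta$, both the bits and the history are correct.

**Error probability.** Imagine a block continued until time $n$ without stopping. Given $\theta$ and the past, this run is independent of $\pi$. Each cut creates at most two fragments, so at most $5|\mathcal Y|n$ fragments appear. Each fragment of length at most $2^{-H}$ contains at most one grid point. There are at most $n$ blocks, so

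$$\Pr(\text{error})\le5|\mathcal Y|n^22^{-\ell}\le\epsilon\delta/2.$$

**Delivered length.** Suppose that no error occurs. By (11), the piece containing $\theta$ has length at most $e^{-\sigma}$, where $\sigma$ is the true block score. The block therefore ends by the time $\sigma$ reaches $H\ln2$. By (3), every block has score at most $H\ln2+\ln n\le(K+2\ell)\ln2$.

With $J$ completed blocks, this gives $\Sigma\le(J+1)(K+2\ell)\ln2$. By Theorem 1 and $C_\phi\le n\ln|\mathcal Y|$, with probability at least $1-\delta$,

$$L=JK\ln2\ge\frac K{K+2\ell}\,\Sigma-K\ge C_\phi-O(dr)-\frac{2\ell n\ln|\mathcal Y|}K-K.$$

This is the claimed redundancy. There are at most $5|\mathcal Y|n$ pieces and fragments at any time, and each rounding move solves one linear system. The number of operations is therefore polynomial in $n$ and $d$. ∎
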